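# RECONSTRUCTING CHAIN FUNCTIONS THAT SHARE REGULATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gene is regulated by $k$ signaling chains whose outputs enter an unknown boolean gate. An *experiment* of *order* $q$ perturbs $q$ of the $N$ other genes and reports, without error, the state of the regulated gene. Earlier work assumes that no gene serves in two chains. How many genes must be perturbed at once when the chains may share regulators? How many experiments are then needed? We show that for every $k\ge2$ order $k+2$ determines the regulation function and order $k+1$ does not. For fixed $k\ge 2$ and every $k+2\le q\le N$, the optimal number of adaptive experiments of order at most $q$ is $\Theta(N^k+N^{k+1}/q^k)$. If there are at most $n$ regulators and $k+2\le q\le n^{1/k}$, it is $\Theta(n(N/q)^k)$. For a single chain and $2\le q\le n$ it is $\Theta(nN/q+n\log N)$, which closes, in this range, the gap between the bounds of Gat-Viks, Karp, Shamir, and Sharan. These bounds count experiments and do not restrict computation.

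**Key words.** network reconstruction, experimental design, decision lists, membership queries

**AMS subject classifications.** 68Q32, 06E30, 62K99

## 1. Introduction

We study the reconstruction of a boolean function that combines several chains over a common set of variables. A chain is a list of variables, and its output is dictated by the first perturbed variable on the list. The outputs of $k$ chains enter a gate. The chains and the gate are unknown, and we may perturb any small set of variables and observe the output of the gate. The goal is to determine the function while keeping both the number and the order of the experiments low.

Chain functions were proposed by Gat-Viks and Shamir [4] as a model of regulation. Gat-Viks, Karp, Shamir, and Sharan [3] modeled the convergence of several pathways on one gene by feeding $k$ chains with *disjoint* regulator sets into a gate. Real pathways often have components in common. In yeast, for example, the kinase Ste11 takes part in the mating, filamentation, and osmotic stress cascades [8]. A single knockout then acts on several chains, possibly at different positions and with opposite effects. We ask what this sharing costs.

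For $k\ge2$ disjoint chains and an AND or OR gate, $O(N^k)$ experiments of order at most $k+1$ suffice [3, Theorem 15], and order 2 suffices to tell the two gates apart [3, Lemma 12]. For a single chain with $n$ regulators and order at most $q\le n$, Propositions 9 and 10 of [3] give the bounds
$$O\big(nN/q+(n^2/q)\log q\big)\quad\text{and}\quad\Omega\big(\max\{N/q,\ nN/q^2,\ n\log N\}\big).$$

In the language of learning theory, a chain is a decision list [13] of unnegated variables, and an experiment is a membership query of bounded weight. Guijarro, Lavín, and Raghavan [7] studied membership queries for decision lists with a bounded number of monotone terms; our lists have unbounded length. Order-2 experiments on one chain amount to bipartite sorting, whose instance complexity was studied by Goswami and Jacob [6]. The first elements of a set under several linear orders define a path-independent choice function [1, 11], but in that setting these elements are observed, whereas we see one bit. Gopalan et al. [5] showed that a function of sensitivity $s$ is determined by a Hamming ball of radius $2s$. Our functions may have large sensitivity, but a similar doubling holds: each outcome is explained by $k$ genes, so two different functions disagree on some set of $2k$ or fewer genes.

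Our main result is that sharing does not double the order. It raises it by exactly one, to $k+2$, for every $k\geq2$ (Theorem 5). For $k=2$, an OR of two overlapping chains can imitate an AND of two disjoint chains in all experiments of order at most 3.

We then determine the tradeoff between number and order for fixed $k\ge2$ and $q\ge k+2$ (Theorem 14). With at most $n\ge 2k$ regulators, the number of experiments is $O(N^k+n(N/q)^k)$ and $\Omega(n^k+n(N/q)^k)$. These bounds match when $q^k\le n$ and when $n=\Omega(N)$. At bounded order, sharing therefore costs a factor of $n$ over the bound of [3], and the lower bound holds even for a known OR gate. For a single chain and $2\le q\le n$ we improve both bounds of [3] to $\Theta(nN/q+n\log N)$ (Theorem 9).

The adaptive schemes use the majority vote of the halving algorithm [12]. The usual combination of halving with certificates [9, 10] pays for a whole certificate after every mistake. The main work here is to pay for it only once.

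Section 2 gives the definitions, and section 3 determines the order. Section 4 contains the lower bounds on the number of experiments and the scheme for one chain. Section 5 gives the scheme for several chains.

## 2. Chains with shared regulators

Let $U$ be a set of $N$ genes, not including the regulated gene. We identify an experiment with the set $S\subseteq U$ of genes whose wild-type states it reverses. Its order is $|S|$. We write $S+a$ and $S-a$ for adding and removing a gene. As in [3], results are exact and unperturbed regulators keep their wild-type states.

**Chains.** A *chain* $(x_1{:}t_1,\dots,x_m{:}t_m;\,w)$ is a list of distinct genes $x_j$ with *labels* $t_j\in\{0,1\}$, together with a *default* $w\in\{0,1\}$. The *leader* of $S$ in the chain is the first listed gene that belongs to $S$. The output on $S$ is the label of the leader, or $w$ if there is no leader.

Apart from constants, these are exactly the chain functions of [3], listed from the regulated gene outward. Indeed, by [3, Proposition 1], when all wild-type states are 1, the control pattern $(y_m,\dots,y_1)$ gives $t_j=y_1\oplus\dots\oplus y_j$ and $w=1\oplus t_m$. Any list takes this form after its trailing genes of label $w$ are dropped. The other case allowed in [3], in which $x_m$ is absent in wild type, only exchanges $t_m$ and $w$.

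**Systems.** A *$k$-chain system* $f$ consists of $k$ chains and a gate $G:\{0,1\}^k\to\{0,1\}$. The lists may overlap arbitrarily, and the genes on them are the *regulators*. If $c_f(S)$ is the vector of chain outputs, then $f(S)=G(c_f(S))$. Let $L_f(S)$ be the set of leaders of $S$ in the $k$ chains, so that $|L_f(S)|\le k$. To *reconstruct* $f$ is to determine $f(S)$ for all $S\subseteq U$.

PROPOSITION 1. *Let $f$ be a $k$-chain system.*

(i) *If $L_f(S)\subseteq S'\subseteq S$, then $L_f(S')=L_f(S)$ and $f(S')=f(S)$.*

(ii) *If $c_f(S)=c_f(S')$, then $c_f(S\cup S')=c_f(S)$.*

*Proof.* In (i), no chain changes its leader. In (ii), the leader of $S\cup S'$ in a chain, if there is one, is the leader of $S$ or of $S'$. □

Throughout, constants in asymptotic notation depend only on $k$.

## 3. The order of the experiments

### 3.1. Critical sets

Call $M$ *critical* for two systems $f,g$ if $f(M)\ne g(M)$ but $f$ and $g$ agree on all proper subsets of $M$. Any two different functions have a critical set. By Proposition 1(i), $f$ and $g$ also disagree on $L_f(M)\cup L_g(M)$, so this union is all of $M$. Hence $M$ is partitioned into sets $A,B,C$ with
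$$L_f(M)=A\cup C,\qquad L_g(M)=B\cup C .$$

This gives $|M|\le2k$, and the existence of small explaining sets gives no more. For disjoint $k$-sets $A,B$, the functions "$A\subseteq S$" and "$A\subseteq S$ and $B\not\subseteq S$" both satisfy the second conclusion of Proposition 1(i) for suitable sets of size at most $k$, and they first differ at $A\cup B$. We must therefore use the chains themselves.

Delete from all lists the genes outside $M$. A pair $(a,b)\in A\times B$ is *covered* by a chain of $f$ that starts with $a,b$, or by a chain of $g$ that starts with $b,a$. Put $d=k-|C|$.

LEMMA 2. *A critical set $M$ of two $k$-chain systems has $|M|\le k+2$. If $|M|=k+2$, then $|A|,|B|\ge2$, exactly $d$ chains of $f$ start in $A$, exactly $d$ chains of $g$ start in $B$, and covering is a bijection between these $2d$ chains and $A\times B$.*

*Proof.* We first show that every pair is covered. Suppose that $(a,b)$ is not. Since $b\notin L_f(M)$ and no chain of $f$ starts with $a,b$, we have $b\notin L_f(M-a)$. Using Proposition 1(i), criticality, and $a\notin L_g(M)$ in turn, we get
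$$f(M-a-b)=f(M-a)=g(M-a)=g(M).$$
Symmetrically, $g(M-a-b)=f(M)$. Thus $f$ and $g$ disagree on $M-a-b$, a contradiction.

Every gene of $C$ starts a chain of $f$ and a chain of $g$. So at most $d$ chains of $f$ start in $A$, and at most $d$ chains of $g$ start in $B$. Each covers at most one pair, and therefore
$$|A|\,|B|\le 2d .$$

If $|A|\le1$, then $|M|=|L_g(M)|+|A|\le k+1$, and likewise if $|B|\le1$. Otherwise $(|A|-2)(|B|-2)\ge0$, so
$$|M|=|C|+|A|+|B|\le |C|+\tfrac12|A||B|+2\le |C|+d+2=k+2 .$$
Equality forces $|A||B|=2d$, which gives the remaining assertions. □

The proof does not use the labels or the gate. It applies to any function, with any range, of the $k$-tuple of leaders.

In the extreme case the two systems must already differ internally on smaller sets. We will need this in section 5.

LEMMA 3. *If $M$ is critical for $f,g$ and $|M|=k+2$, then $L_f(M-x)\ne L_g(M-x)$ for every $x\in M$.*

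*Proof.* If $x\in A$, then $L_g(M-x)=B\cup C$, while $L_f(M-x)$ contains the nonempty set $A-x$. The case $x\in B$ is symmetric. If $x\in C$, then by Lemma 2 exactly one chain of $f$ starts with $x$. Thus $L_f(M-x)$ contains at most one gene of $B$, while $L_g(M-x)$ contains all of $B$. □

### 3.2. The exact order

PROPOSITION 4. *For every $k\ge2$ there are two $k$-chain systems on $k+2$ genes, with monotone gates, that differ only when all the genes are perturbed. One of them is an AND of disjoint chains. For $k=2$ the other is an OR.*

*Proof.* Let $k=2$, and arrange the genes $1,2,3,4$ on a cycle. Let $e_i=(i{:}0,\ i{+}1{:}1;\,0)$, with indices modulo 4. Then $e_i(S)=1$ iff $i\notin S$ and $i+1\in S$. Let
$$e_1'=(1{:}0,\ 2{:}1,\ 3{:}0,\ 4{:}0;\,1),$$
which agrees with $e_1$ except that $e_1'(\emptyset)=1$. The negation of a chain is a chain, so we may put
$$f=e_1'\vee e_3,\qquad g=\neg e_2\wedge\neg e_4 .$$

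If $S$ is neither empty nor full, then some $e_i(S)$ equals 1, and no two cyclically consecutive ones do. On a 4-cycle every odd index is adjacent to every even index. Hence exactly one of $e_1\vee e_3$ and $e_2\vee e_4$ holds, and $f(S)=g(S)$. Both functions equal 1 on the empty set. On the full set, $f=0$ and $g=1$.

For $k>2$, take the conjunction of each function with the chains $(j{:}1;\,0)$ for $5\le j\le k+2$. □

THEOREM 5. *Let $k\ge2$ and $N\ge k+2$. The experiments of order at most $k+2$ determine every $k$-chain system as a function, and those of order at most $k+1$ do not. Moreover, a family of experiments fixed in advance reconstructs all $k$-chain systems on $U$ iff it contains every set of size at most $k+2$.*

*Proof.* Lemma 2 and Proposition 4 give the first assertion. It remains to find, for each $M$ with $|M|\le k+2$, two systems on $U$ that differ only at $M$. We first do this with $M$ as the gene set.

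- If $|M|=k+2$, use Proposition 4.
- If $M=K+r$ with $|K|=k$, compare the OR of $k$ copies of $(r{:}1;\,0)$ with the OR of the chains $(b{:}0,\ r{:}1;\,0)$, $b\in K$.
- If $|M|\le k$, compare the AND of the chains $(x{:}1;\,0)$, $x\in M$, padded with constant-1 chains, with an AND of constant-0 chains.

All these gates map the zero vector to 0. Now put the genes of $U\setminus M$, with label 0, at the front of every chain. Both systems then output 0 unless $S\subseteq M$, so they differ only at $M$. □

For fixed $k$, these data give any value $f(S)$ in polynomial time. On a set of at most $2k$ genes we can try all systems on that set, and by Lemma 2 any consistent one gives the correct value. We then search for $K\subseteq S$ with $|K|\le k$ such that $f(K\cup K')=f(K)$ for all $K'\subseteq S$ with $|K'|\le k$. The set $L_f(S)$ qualifies, and every qualifying $K$ has $f(K)=f(K\cup L_f(S))=f(S)$.

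The extra unit of order requires both sharing and some ignorance of the gate.

PROPOSITION 6. *Order $k+1$ suffices if the gate is known to be OR, if it is known to be AND, or if the chains are known to be disjoint.*

*Proof.* Let $M$ be critical for $f,g$. Suppose that both gates are OR and, say, $g(M)=1$. Some chain of $g$ outputs 1 on $M$. Adding its leader, if any, to $L_f(M)$ gives a set on which $g=1$ and $f=0$. Hence $|M|\le k+1$. The AND case is dual.

Suppose that both systems have disjoint chains and $|M|=k+2$. Lemma 2 gives $|A|=|B|=d$ and $d^2=2d$, so $d=2$. By disjointness, the two chains of $f$ that start in $A$ contain no genes of $M$ besides the pairs they cover, and these pairs partition $A\cup B$.

Let $(a,b)$ be one of these pairs. It is covered only once, so $a\notin L_g(M-b)$. Therefore
$$f(M-a)=g(M),\qquad f(M-a-b)=g(M-b)=f(M).$$
The output of this chain thus flips when $a$ is removed and flips back when $b$ is removed. The same holds for the other chain, so $f(C)=f(M)$. Symmetrically $g(C)=g(M)$, contradicting criticality. □

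## 4. The number of experiments

From now on experiments are chosen adaptively and have order at most $q\le N$. The unknown system has at most $n\le N$ regulators, where $n$ is known.

### 4.1. Lower bounds

PROPOSITION 7. *Let $k\ge1$, $n\ge2k$, and $q\ge k+1$. Reconstruction requires $\Omega(n^k+n(N/q)^k)$ experiments, even for a randomized scheme with success probability $2/3$. The bound $\Omega(n(N/q)^k)$ holds even if the gate is known to be OR.*

*Proof.* Suppose that $g_1,\dots,g_t$ differ from $f$ and that each experiment separates $f$ from at most $p$ of them. When run on $f$, a correct scheme must separate $f$ from each $g_i$ with probability at least $1/3$. It therefore needs at least $t/(3p)$ experiments.

First fix a set $P$ of $n$ genes and let $f=0$. For each $k$-set $K\subseteq P$, the function "$S\cap P=K$" is an AND of $k$ chains. Each of them lists $P\setminus K$ with label 0, then one gene of $K$ with label 1, and has default 0. Here $t=\binom nk$ and $p=1$.

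Next fix a set $R$ of $\lfloor n/2\rfloor$ genes, and let $f(S)=1$ iff $S$ meets $R$. For $r\in R$ and a $k$-set $K\subseteq U\setminus R$, let $g_{r,K}$ be the OR of the chains
$$(R-r{:}1,\ \ b{:}0,\ \ r{:}1;\ 0),\qquad b\in K,$$
where all the genes of $R-r$ come first. This system has at most $n$ regulators. It differs from $f$ exactly when $S\cap R=\{r\}$ and $K\subseteq S$. Thus $t=|R|\binom{N-|R|}{k}=\Omega(nN^k)$ and $p\le\binom{q-1}{k}$. □

The second family shows why the bound $nN/q^2$ of [3] is not tight. An experiment may contain about $q^2/4$ pairs with opposite labels, but two perturbed genes of $R$ mask each other.

### 4.2. Forecasts

Let $V_0$ be a finite family of systems that contains the true one, and put $\lambda=\ln|V_0|$. Let $V\subseteq V_0$ consist of the systems consistent with the experiments performed so far. A set is *settled* if all members of $V$ agree on it.

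Fix $0<\delta\le1/3$. A *refresh* does the following. As long as there is a set of size at most $q$ on which each of the two values is taken by at least $\delta|V|$ members of $V$, it performs that experiment. It then defines the *forecast* $h(S)$, for $|S|\le q$, as the majority value over $V$. The forecast stays fixed until the next refresh, and it need not be a system.

A *surprise* is an experiment, performed outside a refresh, whose result differs from the forecast. We always refresh immediately after a surprise.

LEMMA 8.

(i) *On any collection of at most $1/\delta$ sets of size at most $q$, the forecast agrees with some member of $V_0$.*

(ii) *The forecast is correct on all performed experiments and on all sets of size at most $q$ that were settled at the last refresh.*

(iii) *All refreshes together use at most $\lambda/\delta$ experiments, and there are at most $\lambda/\ln(1/\delta)$ surprises.*

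*Proof.* At the end of a refresh, fewer than $\delta|V|$ members of $V$ disagree with $h$ on any given set. A union bound gives (i), and (ii) is immediate. Each experiment within a refresh multiplies $|V|$ by at most $1-\delta$. A surprise leaves less than a $\delta$ fraction of the systems present at the end of the preceding refresh. Since $V$ is never empty, (iii) follows. □

### 4.3. A single chain

THEOREM 9. *For $2\le q\le n\le N$, the number of experiments of order at most $q$ needed to reconstruct a chain function with at most $n$ regulators is $\Theta(nN/q+n\log N)$.*

*Proof.* Since $n\log(N/n)=O(N)$ and $N\le nN/q$, we may replace $n\log N$ by $n\log n$. The $n!$ orderings of $n$ genes, with labels alternating and the last label opposite to the default, give distinct functions. This and Proposition 7 prove the lower bound.

*Finding the regulators.* We begin as in [3, Proposition 9]. The empty set and the singletons reveal the default $w$ and the genes of label $1-w$. For each such gene $x$, split the genes not yet identified as regulators into groups $Z$ of size at most $q-1$, and perform $Z+x$. The result is $w$ iff $Z$ contains a regulator listed before $x$. In that case find one by binary search, remove it, and test the group again.

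This takes $O(nN/q+n\log q)$ experiments. It yields a set $P$ of at most $n$ genes, with known labels, outside which no gene affects the output. Let $V_0$ be the set of orderings of $P$, so that $\lambda=O(n\log n)$. Put $\delta=1/3$ and refresh.

*Ordering the regulators.* Suppose that $x\in P'\subseteq P$ comes before all genes of $P'$ with the opposite label. Then the output on every $S\subseteq P'$ containing $x$ is the label of $x$. Starting from $P'=P$, it therefore suffices to find such a gene and delete it, at most $n$ times.

To find one, split $P'$ into $O(n/q)$ groups, each with a single label and size at most $\lfloor q/2\rfloor$. We discard groups one at a time. We maintain a gene $x$, in an undiscarded group $A$, that comes before all discarded genes. Initially $x$ is arbitrary.

While an undiscarded group $B$ of the opposite label exists, perform $B+x$. If the result is the label of $x$, discard $B$. Otherwise $B$ contains a gene that comes before $x$, and we perform $A\cup B$. Let $A'$ be the one of $A,B$ whose label $t$ is the result, and let $B'$ be the other. We find $x'\in A'$ that comes before all of $B'$, replace $x$ by $x'$, and discard $B'$. Whether $B'$ is $A$ or $B$, the gene $x'$ comes before $x$, so the invariant is preserved. When the loop ends, $x$ is the required gene.

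It remains to find $x'$. By Lemma 8(ii), $h(A'\cup B')=t$. Suppose that $h(A_1\cup A_2\cup B')=t$ for nonempty $A_1,A_2\subseteq A'$. By Lemma 8(i), some ordering agrees with $h$ on this set and on both sets $A_i\cup B'$. Hence $h(A_i\cup B')=t$ for some $i$. Repeated splitting, which uses no experiments, gives $x'$ with $h(B'+x')=t$. We perform $B'+x'$, and if it is a surprise we choose $x'$ again.

Apart from surprises and refreshes, each discarded group costs at most three experiments. By Lemma 8(iii), the ordering stage costs $O(n^2/q+n\log n)$. □

In particular, when the regulators are known ($N=n$), the optimum is $\Theta(n^2/q+n\log n)$. The information bound is attained exactly when $q=\Omega(n/\log n)$.

## 5. Combining several chains

Fix $k\ge2$, and let $q\ge k+2$. We may assume that $N$ is large in terms of $k$. Let $V_0$ consist of all $k$-chain systems with at most $n$ regulators. Then $|V_0|\le2^{2^k}(2(2N+1)^n)^k$, so $\lambda=O(n\log N)$. Put $\delta=N^{-1/2}$. By Lemma 8, there are $O(n)$ surprises, and the refreshes cost $O(n\sqrt N\log N)=O(N^2)$ experiments.

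By Theorem 5 it suffices to settle the sets of size at most $k+2$. We first show that few of the largest ones matter.

LEMMA 10. *Suppose that all sets of size at most $k+1$ are settled. There is a family of $O(N^{k+1})$ sets of size $k+2$ such that settling them settles all sets of size $k+2$.*

*Proof.* Fix a $(k+1)$-set $Y$, and let $M=Y+x$ with $x\notin Y$. If $f,g\in V$ disagree on $M$, then $M$ is critical for them, and $L_f(Y)\ne L_g(Y)$ by Lemma 3. Thus, as $f$ ranges over $V$, the value $f(M)$ is a function of $L_f(Y)$. As $x$ varies, there are consequently at most $2^{2^{k+1}}$ different vectors $(f(M))_{f\in V}$. For each $Y$, keep one set $M$ for each vector. □

### 5.1. Claims and probes

Let $M$ have size $k+1$ or $k+2$, suppose that its proper subsets are settled, and let $v\in\{0,1\}$. A *claim of $(M,v)$* is a pair $(a,K)$ such that $a\in M$, the settled value of $M-a$ is not $v$, and $K$ is a $k$-subset of $M-a$. There are $O(1)$ such claims. A pair $(a,K)$ is *confirmed* if, for some $X\supseteq K$ with $a\notin X$, the experiments $X$ and $X+a$ have been performed with different results.

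LEMMA 11. *If all claims of $(M,v)$ are confirmed, then $M$ is settled with value $v$.*

*Proof.* Suppose that $g\in V$ has $g(M)\ne v$. Choose a $k$-set $K$ with $L_g(M)\subseteq K\subset M$, and choose $a\in M\setminus K$. Then $g(M-a)=g(M)\ne v$, so $(a,K)$ is a claim. Every chain of $g$ that contains $a$ lists a gene of $K$ before $a$. Hence $g(X+a)=g(X)$ for all $X\supseteq K$, contradicting the confirmation. □

One pair of large experiments can confirm many claims. Put $s=\max\{k,\,q-k-1\}$, and note that $s\ge q/3$. Call $X$ *sensitive to $a$* if $a\notin X$, $|X|<q$, and $h(X)\ne h(X+a)$.

LEMMA 12. *For every gene $a$ and every set $Z$ with $|Z|\le s$, there is a family $\mathcal X$ of at most $4^k$ sets sensitive to $a$ with the following property. If $Y$ is sensitive to $a$ and $|Y|\le k+1$, then every $k$-subset of $Y\cap Z$ is contained in a member of $\mathcal X$.*

*Proof.* If $s=k$, then $Z$ has at most one $k$-subset, and at most one set is needed. Let $s=q-k-1$. Call $X$ *admissible* if it is sensitive to $a$ and $|X\setminus Z|\le k$. Every $Y$ in the statement for which $Y\cap Z$ has a $k$-subset is admissible. Let $\mathcal X$ contain one admissible set for each inclusion-maximal trace $X\cap Z$ of an admissible set.

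Suppose that $\mathcal X$ has $4^k+1$ members $X_i$, and put $X_{ij}=X_i\cup X_j$. Consider the sets
$$X_i\qquad\text{and}\qquad (X_{ij}\cap Z)\cup D,\quad D\subseteq X_{ij}\setminus Z,\ |D|\le k,$$
each with and without $a$. They have size at most $s+k+1=q$. Since $|X_{ij}\setminus Z|\le2k$, their number is bounded in terms of $k$. By Lemma 8(i), some system $f$ agrees with $h$ on all of them.

The pair $(c_f(X_i),c_f(X_i+a))$ takes at most $4^k$ values, so it coincides for two indices $i\ne j$. By Proposition 1(ii),
$$f(X_{ij})=f(X_i)\ne f(X_i+a)=f(X_{ij}+a).$$
Let $X=(X_{ij}\cap Z)\cup L_f(X_{ij})$. Since $L_f(X_{ij}+a)\subseteq L_f(X_{ij})+a$, Proposition 1(i) gives $f(X)=f(X_{ij})$ and $f(X+a)=f(X_{ij}+a)$. Both $X$ and $X+a$ are among the sets considered, so $X$ is admissible. Its trace contains the distinct maximal traces of $X_i$ and $X_j$, a contradiction. □

To *probe* $(a,Z)$ is to perform $X$ and $X+a$ for all $X\in\mathcal X$, aborting at the first surprise. A probe costs $O(1)$ experiments. We will use two facts about a probe that is completed.

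- Suppose that the proper subsets of $M$ were settled at the last refresh. Then the probe confirms every claim $(a,K)$ of $(M,h(M))$ with $K\subseteq Z$. To see this, take $Y=M-a$ in Lemma 12.
- If the probe performs any experiment, then $a$ is a regulator of the true system.

### 5.2. The reconstruction scheme

Probing all the claims of one forecast is affordable, but starting over after every surprise is not. Instead we fix a reference system close to the true one. We probe its claims once, and we treat the departures from it separately, in small batches.

LEMMA 13. *Let $j\in\{k+1,k+2\}$, and suppose that all sets of size less than $j$ are settled. Any family $\mathcal M$ of $O(N^{k+1})$ sets of size $j$ can be settled using $O(N^k+n(N/q)^k)$ experiments of order at most $q$.*

*Proof.*

*Reference system.* We use the standard Occam argument [2]. Assume that $\mathcal M$ is nonempty, and put $\Delta=2\lambda|\mathcal M|/N^k=O(nN\log N)$. Two systems that differ on more than $\Delta$ members of $\mathcal M$ agree on $N^k$ independent random members with probability less than $e^{-2\lambda}$. By a union bound, some choice of $N^k$ members separates every such pair in $V_0$. Perform these experiments, refresh, and fix $f_0\in V$. The family $E$ of members of $\mathcal M$ on which $f_0$ is wrong has size at most $\Delta$.

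*Algorithm.* Partition $U$ into $O(N/q)$ parts of size at most $\lfloor s/k\rfloor$, and let $\mathcal Z$ consist of the unions of at most $k$ parts. Then $|\mathcal Z|=O((N/q)^k)$, and every $k$-set lies in a member of $\mathcal Z$. A *cell* is a pair $(a,Z)\in U\times\mathcal Z$. Initially all cells are unmarked.

Call $M\in\mathcal M$ *disputed* if it is unsettled and $h(M)\ne f_0(M)$. Repeat the first applicable step below, and stop when neither applies.

1. If there are disputed sets, run a *round*. Select $Nq$ of them, or all of them if there are fewer. List the claims of $(M,h(M))$ for the selected sets $M$. For each gene $a$, split its claims $(a,K)$ into as few batches of at most $\lfloor s/k\rfloor$ claims as possible. For each batch, probe $(a,Z)$, where $Z$ is the union of its sets $K$. Abort the round at the first surprise.
2. If some cell is unmarked, probe it, and mark it if the probe is completed.

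*Correctness.* Suppose that $M\in\mathcal M$ is unsettled at the end. Then it was unsettled throughout. Step 2 runs only when no set is disputed, so $h(M)=f_0(M)$ whenever a cell was probed. All cells are marked, and hence all claims of $(M,f_0(M))$ are confirmed. This contradicts Lemma 11.

*Complexity.* In step 2, $O(n)$ probes are aborted. At most $n|\mathcal Z|$ completed probes perform any experiment, since each of them involves a true regulator. Step 2 thus costs $O(n(N/q)^k)$.

A round has $O(Nq)$ claims, and so it makes $O(N+Nq/\lfloor s/k\rfloor)=O(N)$ probes. There are three kinds of rounds.

- *Aborted rounds.* Each contains a surprise, so there are $O(n)$ of them.
- *Completed rounds with fewer than $Nq$ sets.* By Lemma 11, such a round leaves no disputed set, and none can appear before the next surprise. There are $O(n)$ of these as well.
- *Completed rounds with $Nq$ sets.* By Lemma 11, such a round settles $Nq$ new sets, each with a value different from that of $f_0$. These sets belong to $E$, so there are at most $\Delta/(Nq)$ such rounds.

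Step 1 therefore costs $O(nN+(nN/q)\log N)$. Since $\sqrt n\log N=O(N)$,
$$\frac{nN}{q}\log N=O\Big(N\cdot\frac{\sqrt n\,N}{q}\Big)=O\big(N^2+n(N/q)^2\big).$$
As $k\ge2$ and $q\le N$, both steps and all refreshes fit within the stated bound. □

THEOREM 14. *Fix $k\ge2$, and let $k+2\le q\le N$ and $2k\le n\le N$. A $k$-chain system with at most $n$ regulators can be reconstructed deterministically using $O(N^k+n(N/q)^k)$ experiments of order at most $q$, and $\Omega(n^k+n(N/q)^k)$ such experiments are necessary. In particular, the optimal number is*
$$\Theta\big(N^k+N^{k+1}/q^k\big)\ \text{ if } n=N,\qquad\quad \Theta\big(n(N/q)^k\big)\ \text{ if } q^k\le n .$$

*Proof.* Perform all experiments of order at most $k$. Apply Lemma 13 to the family of all $(k+1)$-sets, and then to the family of Lemma 10. All sets of size at most $k+2$ are now settled, so by Theorem 5 all members of $V$ compute the same function. The lower bound is Proposition 7. □

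## 6. Concluding remarks

When $k\ge2$ chains may share regulators and the gate is unknown, the order required for reconstruction is exactly $k+2$. For fixed $k$ and an unrestricted number of regulators, the cost then falls in three stages. A design fixed in advance needs $\Theta(N^{k+2})$ experiments, whatever their order. An adaptive design of order $k+2$ needs $\Theta(N^{k+1})$. Raising the order to about $N^{1/k}$ reduces this to $\Theta(N^k)$, and higher orders save only a constant factor.

Several questions remain. Theorem 14 leaves a gap when $n$ is much smaller than both $N$ and $q^k$, and Theorem 9 does not cover $q>n$. Our adaptive schemes maintain the family of all consistent systems, and we have not shown that the same numbers of experiments can be achieved in polynomial time. Finally, like [3], we have assumed exact measurements and regulators that do not change each other's states. It would be interesting to know how the required order changes when a knockout can propagate to other regulators.
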